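# A Short Proof of the Augmentation-Aware Error Bound for Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning trains an encoder on augmented images, whereas the downstream classifier works with the original ones. Cui, Wen and Wang (2025) bounded the supervised risk by the contrastive risk, a class collision term and two augmentation distances. Their proof decomposes the risk by the number of collisions and estimates every resulting inner risk. We give a short proof with no such decomposition. It compares an augmented batch with the original batch, and then uses exchangeability and the fact that the row-wise softmax of a Gram matrix of unit vectors has column sums at most $\sqrt e$. The argument lowers the constant $5$ to $3+\sqrt e<4.65$ and closes a gap in the original proof. The supervised risk here is the sampled-class risk of the framework on which the theorem is built. For the risk over all $C$ classes, we show that the bound is false in general, and true when the number $K$ of negatives satisfies $K+1\ge eC$.

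## 1. Introduction

Contrastive methods learn a representation by telling two views of one image apart from views of other images (van den Oord et al., 2018; Chen et al., 2020). A basic theoretical question is why a small contrastive risk should give a small classification risk.

One line of work compares the two risks by Jensen's inequality. It starts from the contrastive unsupervised representation learning (CURL) framework of Arora et al. (2019), and includes Nozawa & Sato (2021) and Bao et al. (2022). Another line studies how augmentations connect the images of a class (HaoChen et al., 2021; Y. Wang et al., 2022; Huang et al., 2023).

The main theorem of Cui et al. (2025, Theorem 2.1) draws on both. It is a CURL-type bound in which augmentation appears through a minimum same-class distance and a maximum same-image distance. The delicate point is that its classifier uses the class means of *original* images. Every negative sample must therefore be moved back to its original, and the total cost must be controlled by the *average* displacement, uniformly in $K$. This paper handles that point by symmetry, after which little else is needed.

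We make three contributions.

- We prove the error bound from two lemmas of a few lines each. Beyond elementary inequalities, the only outside result is Hoeffding's lemma.
- We obtain a smaller constant and a better collision term, and we replace an unjustified averaging step in the original argument.
- We settle an ambiguity in the definition of the supervised risk. The theorem holds under both sampled-class readings. Under the all-class reading it needs an additive term, which we supply.

Section 2 states the bound and the steps of its proof. Section 3 compares the argument with earlier ones, Section 4 treats the other readings of the supervised risk, and Section 5 concludes. Related works are in Appendix A and proofs in Appendix B. The main theorem needs only Appendix B.1.

## 2. Theoretical Framework

Section 2.1 recalls the setting of Cui et al. (2025), Section 2.2 gives the result, and Section 2.3 gives the statements from which it follows.

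### 2.1. Mathematical Formulations

**Notation.** There are $C$ classes with prior $\boldsymbol\pi$, and $\rho_c$ is the law of an original image of class $c$. Augmentations are drawn from a law $\mathrm P_A$ on a set $\mathcal A$ of maps $\mathcal X\to\mathcal X$. The encoder is $f:\mathcal X\to\mathbb R^d$, and all quantities below are taken to be measurable. We use the two conventions that Cui et al. invoke in their Appendix B.2:
$$\|f(x)\|=1\ \text{ for all }x,\qquad \mathrm{Id}\in\mathcal A .$$
Neither can be dropped (Section 3), although $\|f\|\le1$ is enough (Appendix B.4).

**Unsupervised contrastive learning.** Let $(c_k,\bar x_k)$, $k=0,\dots,K$, be i.i.d., with $c_k\sim\boldsymbol\pi$ and $\bar x_k\sim\rho_{c_k}$. Index $0$ is the anchor. Independently, let $a',a_0,\dots,a_K$ be i.i.d. with law $\mathrm P_A$. Given $c_0$, draw one more image $\bar x'\sim\rho_{c_0}$, independently of everything else. The original and augmented features are
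$$u_k=f(\bar x_k),\quad u'=f(\bar x'),\qquad z_k=f(a_k(\bar x_k)),\quad z'=f(a'(\bar x_0)).$$
The InfoNCE loss and the unsupervised risk are
$$\ell(v;w,w_{1:K})=\log\Big(1+\sum_{k=1}^K e^{v^\top(w_k-w)}\Big),\qquad \mathcal R^{\rm un}=\mathbb E\,\ell(z_0;z',z_{1:K}).$$

**Downstream supervised classification.** The mean classifier has weights $\mu_c=\mathbb E_{\bar x\sim\rho_c}f(\bar x)$ and loss
$$\mathcal L^{\rm sup}=\log\Big(1+\sum_{k:\,c_k\ne c_0}e^{u_0^\top(\mu_{c_k}-\mu_{c_0})}\Big).$$
Put $\mathrm{Col}=\#\{k\ge1:c_k=c_0\}$ and $\tau_K=\mathrm P(\mathrm{Col}\neq0)$, and suppose $\tau_K<1$ so that the bound is defined. Cui et al. do not specify how the competing classes $c_k$ in this loss are averaged. The CURL bound that they quote conditions on the absence of collisions, so we set
$$\mathcal R^{\rm sup}=\mathbb E[\mathcal L^{\rm sup}\mid \mathrm{Col}=0].$$
Deleting repeated classes, as Nozawa & Sato (2021) do, only decreases this risk. Section 4 covers the other readings.

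**Augmentation distances.** Let $\Delta(\bar x)=\sup_{a,\tilde a\in\mathcal A}\|f(a(\bar x))-f(\tilde a(\bar x))\|$ and $\Delta_k=\Delta(\bar x_k)$. The two distance terms are
$$D_{\min}=\mathbb E\inf_{a\in\mathcal A}\|z_0-f(a(\bar x'))\|,\qquad D_{\max}=\mathbb E\,\Delta_0 .$$

### 2.2. Augmentation-Aware Error Bound

**Theorem 2.1 (Error Bound).** *For every $K\ge1$ and every class prior,*
$$(1-\tau_K)\mathcal R^{\rm sup}+\mathbb E\log(\mathrm{Col}+1)\le\mathcal R^{\rm un}+D_{\min}+(3+\sqrt e)D_{\max}.\tag{1}$$
*In particular,*
$$\mathcal R^{\rm sup}\le\frac{1}{1-\tau_K}\Big[\mathcal R^{\rm un}-\tau_K\mathbb E\log(\mathrm{Col}+1)+D_{\min}+5D_{\max}\Big].\tag{2}$$

Inequality (2) is the main theorem of Cui et al. (2025). Their refinement for centered representations also has a brief proof, which we include for completeness.

**Theorem 2.2 (Error Bound for Centered Representations).** *If $\mathbb E_a f(a(\bar x))=f(\bar x)$ for all $\bar x$, then (1) and (2) hold with coefficient $1$ in front of $D_{\max}$.*

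### 2.3. Error Analysis

The proof uses the row-wise softmax of the Gram matrix of the original batch,
$$P_{ij}=\frac{e^{u_i^\top u_j}}{\sum_{k=0}^Ke^{u_i^\top u_k}},\qquad 0\le i,j\le K.$$
First we compare the loss on original images with the loss on augmented ones. The displacements of the samples enter through one *row* of $P$.

**Lemma 2.3 (Comparison of Losses).** *For every realization,*
$$\ell(u_0;u',u_{1:K})\le\ell(z_0;z',z_{1:K})+\|z_0-u'\|+2\Delta_0+\sum_{k=0}^KP_{0k}\Delta_k.$$

The anchor and the negatives are exchangeable, so in expectation this row can be traded for a *column*. Columns obey a bound that depends on neither $K$ nor $d$.

**Lemma 2.4 (Bound of Column Sums).** *For any $u_0,\dots,u_K$ in the unit ball and any $j$, we have $\sum_{i=0}^KP_{ij}\le\sqrt e$.*

With Jensen's inequality, the two lemmas control the intermediate risk
$$\bar{\mathcal R}^{\rm sup}=\mathbb E\,\bar{\mathcal L},\qquad \bar{\mathcal L}=\ell(u_0;\mu_{c_0},\mu_{c_1},\dots,\mu_{c_K}).$$

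**Theorem 2.5 (Error Bound of the Intermediate Risk).**
$$\bar{\mathcal R}^{\rm sup}\le\mathcal R^{\rm un}+D_{\min}+(3+\sqrt e)D_{\max}.$$

Theorem 2.1 follows because each collision contributes exactly $1$ to the sum inside $\bar{\mathcal L}$.

## 3. Discussions on the Error Bound

We begin with the proof of Cui et al. (2025), the only earlier proof of (2) that we know. It expands both $\mathcal R^{\rm un}$ and $\bar{\mathcal R}^{\rm sup}$ over the label patterns of the negatives. It then estimates same-class and different-class terms separately in each inner risk, sums the patterns again, and quotes the CURL bound. We keep its triangle inequality through the nearest augmentation, which is (4) below. The expansions, the case distinction and the resummation disappear, because Lemma 2.3 does not involve the labels of the negatives.

The original argument also has a gap. Write $\delta_i=\mathbb E_{\bar x\sim\rho_i}\Delta(\bar x)$. The proof of their Theorem 2.6 moves the error $\delta_{i_m}$ of the $m$-th non-colliding negative outside a sum over $m$, and leaves $m$ free in the conclusion. This step is valid with $\max_m\delta_{i_m}$, but the proof of their Theorem 2.7 averages the term as if it belonged to a single negative. The difference matters. If only one of $C$ equiprobable classes has $\delta_i>0$, the expected maximum tends to $(C-1)D_{\max}$ as $K\to\infty$. The crude estimate $P_{0k}\le e^2/(K+1)$ would avoid the maximum, but in our argument it gives $3+e^2>10$. Lemma 2.4 brings the constant below $5$.

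The closest short arguments are those of Nozawa & Sato (2021), Y. Wang et al. (2022) and J. Wang et al. (2026). Following Arora et al. (2019), they replace negatives by class means through Jensen's inequality. They then pay for the positive sample with a gap term, a variance or an internal discrepancy. Our Jensen step, our treatment of collisions and our proof of Theorem 2.2 come from this line of work. In those results, the class means are taken under the distribution that generates the negatives, so the passage from augmented to original means does not arise.

Averaging over the roles of the samples in a batch is a standard device for InfoNCE; see, e.g., Poole et al. (2019). The ingredient we add is its combination with Lemma 2.4. We know of no earlier statement of that lemma, though it is elementary enough to have appeared elsewhere.

Finally, (2) fails without either convention of Section 2.1.

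- *Bounded features.* Take $\mathcal A=\{\mathrm{Id}\}$, a uniform prior, and a unit-norm $f$ whose mean classifier strictly prefers a wrong class with positive probability. Replace $f$ by $Rf$ and let $R\to\infty$. Then $\mathcal R^{\rm sup}$ grows like $R^2$, while $\mathcal R^{\rm un}\le\log(K+1)$, $D_{\min}\le2R$ and $D_{\max}=0$.
- *Identity augmentation.* Let each of $C$ equiprobable classes be a single image, with $f$ constant on these images. Let $\mathcal A$ consist of one map, which sends them to $C$ other points with orthonormal features. Both distances vanish. For $K=1$ we have $\mathcal R^{\rm sup}=\log2$, while the right side of (2) tends to $\log(1+e^{-1})$ as $C\to\infty$.

## 4. Impacts of the Definition of the Supervised Risk

The supervised risk of Cui et al. admits two other readings. One is the unconditional average $\mathbb E\,\mathcal L^{\rm sup}$. In the other, every class competes exactly once:
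$$\mathcal R^{\rm all}=\mathbb E\log\sum_{i=1}^Ce^{u_0^\top(\mu_i-\mu_{c_0})}.$$

**Theorem 4.1 (Error Bounds for the Other Readings).** *Let $B$ be the right side of (2).*

1. *We have $\mathbb E\,\mathcal L^{\rm sup}\le B$.*
2. *We have $\mathcal R^{\rm all}\le B+\log\frac{eC}{K+1}$. In particular, $\mathcal R^{\rm all}\le B$ whenever $K+1\ge eC$.*
3. *For a constant encoder and a uniform prior, $\mathcal R^{\rm all}>B$ when $K=1$ and $C=3$. For fixed $K$ and $C\to\infty$, the same example gives $\mathcal R^{\rm all}-B\ge\log\frac{C}{K+1}-o(1)$.*

Thus (2) cannot be proved for $\mathcal R^{\rm all}$ without restriction. In the regime of part 3, the correction in part 2 is optimal up to an additive $1$. Terms of the form $\log(C/K)$ also appear in Bao et al. (2022) and Y. Wang et al. (2022). The condition $K+1\ge eC$ covers the experiments of Cui et al., which use in-batch negatives with batch size $1024$ and at most $200$ classes.

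## 5. Conclusion

The augmentation-aware error bound follows from one comparison of losses, one use of exchangeability and a bound on softmax column sums. This route needs no decomposition of the risk and gives the constant $3+\sqrt e$, which we do not claim to be optimal.

## Appendix A. Related Works

**Comparisons of risks.** Arora et al. (2019) analyzed the mean classifier and class collisions for positive pairs that are independent given the class. Under the same assumption, Bao et al. (2022) bounded the all-class risk from both sides. Nozawa & Sato (2021) generated positive pairs by augmentation, which is the sampling model used here. J. Wang et al. (2026) treat general convex Lipschitz losses through the distance between the mean positive feature and the class mean. They relate this quantity to the centering assumption of Theorem 2.2.

**Models of augmentation.** HaoChen et al. (2021) use the spectrum of an augmentation graph, Y. Wang et al. (2022) use overlap between views, and Huang et al. (2023) use concentration of the augmented classes. Theorem 2.1 requires none of these structures.

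## Appendix B. Proofs

Throughout, $\mathcal G$ is the $\sigma$-field generated by $c_0,\dots,c_K$ and $\bar x_0$. Since $\mathrm{Id}\in\mathcal A$, we have $\|f(a(\bar x))-f(\bar x)\|\le\Delta(\bar x)$ for all $a\in\mathcal A$ and all $\bar x$.

### B.1. Proof of the Error Bound

**Proof of Lemma 2.3.** Put $U=\sum_{k=0}^Ke^{u_0^\top u_k}$ and $Z=\sum_{k=0}^Ke^{z_0^\top z_k}$. Since $u_0^\top u'\le1=u_0^\top u_0$ and $z_0^\top z'\le 1=z_0^\top z_0$,
$$\ell(u_0;u',u_{1:K})\le\log U-u_0^\top u',\qquad \ell(z_0;z',z_{1:K})\ge\log Z-1.$$
The difference of the two losses is therefore at most $(1-u_0^\top u')+\log(U/Z)$. For the first term,
$$1-u_0^\top u'=u_0^\top(u_0-u')\le\Delta_0+\|z_0-u'\|.$$
For the second, note that $u_0^\top u_k-z_0^\top z_k=(u_0-z_0)^\top u_k+z_0^\top(u_k-z_k)\le\Delta_0+\Delta_k$. By convexity of $-\log$,
$$\log\frac UZ=-\log\sum_{k=0}^KP_{0k}\,e^{z_0^\top z_k-u_0^\top u_k}\le\Delta_0+\sum_{k=0}^KP_{0k}\Delta_k.\qquad\square$$

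**Proof of Lemma 2.4.** Hoeffding's lemma (Hoeffding, 1963) states that a random variable $X$ with values in $[-r,r]$ satisfies $\mathbb Ee^X\le e^{\mathbb EX+r^2/2}$.

Let $m=\frac1{K+1}\sum_ku_k$ and $w=u_j-m$. By the AM–GM inequality, $\sum_ke^{u_i^\top u_k}\ge(K+1)e^{u_i^\top m}$. Apply Hoeffding's lemma to $X=u_I^\top w$, with $I$ a uniform index and $r=\|w\|$. This gives
$$\sum_{i=0}^KP_{ij}\le\frac1{K+1}\sum_{i=0}^Ke^{u_i^\top w}\le e^{m^\top w+\|w\|^2/2}=e^{(\|u_j\|^2-\|m\|^2)/2}\le\sqrt e.\qquad\square$$

**Proof of Theorem 2.5.** Given $\mathcal G$, the vectors $u',u_1,\dots,u_K$ have means $\mu_{c_0},\mu_{c_1},\dots,\mu_{c_K}$. The function $\ell(u_0;\cdot)$ is a log-sum-exp of linear forms, hence convex. Jensen's inequality and Lemma 2.3 give
$$\bar{\mathcal R}^{\rm sup}\le\mathbb E\,\ell(u_0;u',u_{1:K})\le\mathcal R^{\rm un}+\mathbb E\|z_0-u'\|+2D_{\max}+\mathbb E\sum_{k=0}^KP_{0k}\Delta_k.\tag{3}$$
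For every $a\in\mathcal A$ we have $\|z_0-u'\|\le\|z_0-f(a(\bar x'))\|+\Delta(\bar x')$. Taking the infimum over $a$ and then the expectation,
$$\mathbb E\|z_0-u'\|\le D_{\min}+D_{\max}.\tag{4}$$
The images $\bar x_0,\dots,\bar x_K$ are i.i.d., and swapping $\bar x_0$ with $\bar x_k$ turns $P_{0k}\Delta_k$ into $P_{k0}\Delta_0$. Hence, by Lemma 2.4,
$$\mathbb E\sum_{k=0}^KP_{0k}\Delta_k=\mathbb E\Big[\Delta_0\sum_{k=0}^KP_{k0}\Big]\le\sqrt e\,D_{\max}.\tag{5}$$
Substitute (4) and (5) into (3). $\square$

**Proof of Theorem 2.1.** By definition,
$$e^{\bar{\mathcal L}}=\mathrm{Col}+e^{\mathcal L^{\rm sup}},\qquad \mathcal L^{\rm sup}\ge0.\tag{6}$$
So $\bar{\mathcal L}\ge\mathbf 1[\mathrm{Col}=0]\,\mathcal L^{\rm sup}+\log(\mathrm{Col}+1)$. Taking expectations and applying Theorem 2.5 gives (1). Inequality (2) follows because $\tau_K<1$ and $3+\sqrt e<5$. $\square$

### B.2. Proof of the Bound for Centered Representations

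**Proof of Theorem 2.2.** Given $\mathcal G$, the vectors $z_0,z',z_1,\dots,z_K$ are independent, with means $u_0,u_0,\mu_{c_1},\dots,\mu_{c_K}$. The InfoNCE loss is a convex function of the numbers $z_0^\top(z_k-z')$, $k\ge1$, whose conditional means are $u_0^\top(\mu_{c_k}-u_0)$. Also, $\ell(u_0;w,w_{1:K})$ is $1$-Lipschitz in $w$. Therefore
$$\mathcal R^{\rm un}\ge\mathbb E\,\ell(u_0;u_0,\mu_{c_1},\dots,\mu_{c_K})\ge\bar{\mathcal R}^{\rm sup}-\mathbb E\|u_0-\mu_{c_0}\|.$$
Since $u_0-\mu_{c_0}=\mathbb E[z_0-u'\mid\mathcal G]$, the last expectation is at most $D_{\min}+D_{\max}$ by (4). Conclude from (6) as before. $\square$

### B.3. Proof of the Bounds for the Other Readings

**Proof of Theorem 4.1.** By (6), $\mathbb E\log(\mathrm{Col}+1)\le\bar{\mathcal R}^{\rm sup}$. Together with Theorem 2.5, this gives
$$(1-\tau_K)\bar{\mathcal R}^{\rm sup}+\tau_K\mathbb E\log(\mathrm{Col}+1)\le\bar{\mathcal R}^{\rm sup}\le\mathcal R^{\rm un}+D_{\min}+5D_{\max},$$
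so $\bar{\mathcal R}^{\rm sup}\le B$. Part 1 follows from $\mathcal L^{\rm sup}\le\bar{\mathcal L}$.

For part 2, use $u_0^\top\mu_i\le1$ in the numerator and AM–GM in the denominator:
$$\mathcal R^{\rm all}-\bar{\mathcal R}^{\rm sup}=\mathbb E\log\frac{\sum_{i=1}^Ce^{u_0^\top\mu_i}}{\sum_{k=0}^Ke^{u_0^\top\mu_{c_k}}}\le\log\frac{eC}{K+1}-\frac1{K+1}\sum_{k=0}^K\mathbb E[u_0^\top\mu_{c_k}].$$
The expectation $\mathbb E[u_0^\top\mu_{c_k}]$ equals $\mathbb E\|\mu_{c_0}\|^2$ for $k=0$ and $\|\mathbb Eu_0\|^2$ for $k\ge1$. Both are nonnegative.

For part 3, a constant encoder has $\mathcal R^{\rm all}=\log C$, $\mathcal R^{\rm un}=\log(K+1)$ and $D_{\min}=D_{\max}=0$. Under the uniform prior, $B\le(1-1/C)^{-K}\log(K+1)$. For $K=1$ and $C=3$, this upper bound is $\log\sqrt8<\log3$. For fixed $K$, it tends to $\log(K+1)$ as $C\to\infty$. $\square$

### B.4. Extension to the Unit Ball

Only the proof of Lemma 2.3 used $\|f\|=1$ rather than $\|f\|\le1$. We prove that lemma under the weaker condition, so all the theorems extend with the same constants.

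Let $S=\sum_{k=1}^Ke^{u_0^\top u_k}$, $h(t)=\log(1+e^{-t}S)$ and $b=\max\{\|u_0\|^2,\,z_0^\top z'\}$. Each of
$$\|u_0\|^2-u_0^\top u'=u_0^\top(u_0-z_0)+u_0^\top(z_0-u'),$$
$$z_0^\top z'-u_0^\top u'=z_0^\top(z'-u_0)+u_0^\top(z_0-u')$$
is at most $\Delta_0+\|z_0-u'\|$. Since $h$ is decreasing and $1$-Lipschitz,
$$\ell(u_0;u',u_{1:K})=h(u_0^\top u')\le h(b)+\Delta_0+\|z_0-u'\|.$$
Next use $z_0^\top z'\le b$, the estimate $z_0^\top z_k\ge u_0^\top u_k-\Delta_0-\Delta_k$, and concavity of $\log$:
$$\ell(z_0;z',z_{1:K})-h(b)\ge\log\frac{e^b+\sum_{k=1}^Ke^{u_0^\top u_k-\Delta_0-\Delta_k}}{e^b+S}\ge-\sum_{k=1}^K\frac{e^{u_0^\top u_k}}{e^b+S}(\Delta_0+\Delta_k).$$
Because $b\ge\|u_0\|^2$, the $k$-th weight in the last sum is at most $P_{0k}$. Combining the last two displays proves Lemma 2.3. $\square$
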